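# Agnostic Multi-Task Subspace Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a learner whose hinge or logistic risk is within $\varepsilon$ of that of the best family of linear predictors of norm at most $B$ in a common $d$-dimensional subspace of a Hilbert space. The number of examples per task does not depend on $B$ or on the input dimension, and for fixed $d$ and $\varepsilon$ the running time is polynomial in $B$. Labels and input distributions are arbitrary, provided the input distributions have bounded likelihood ratios. For monotone single-index tasks with a common input distribution, the method approaches the Bayes risk in time $B^c$ times a factor independent of $B$, with $c$ an absolute constant.

## 1 Introduction

Multi-task subspace learning, as proposed by Ando and Zhang [2], requires the predictors of many tasks to lie in one unknown subspace of dimension $d$. Once enough tasks have been seen, each of them should be as easy as a $d$-dimensional problem. Statistically this is well understood ([4], [1]), but the estimators minimize over a nonconvex class.

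Maurer [17] bounded the Rademacher complexity of this class and of its convex Schatten-norm relaxations. For the trace norm and infinitely many tasks, his bound is of order $B\sqrt{d\|C\|_\infty/n}$. Here $B$ bounds the norms of the predictors, $C$ is the input covariance and $n$ is the sample size per task (see also [18]). The guarantee for the convex method therefore requires $n$ to grow with $B$, while for the nonconvex class about $d$ examples suffice.

Efficient methods with few examples per task are known for regression with well-behaved designs ([20], [8]). They are also known for more general losses under concentration assumptions [11], and for classification with Gaussian inputs [9]. The distribution-free algorithm of [3] requires the shared features to be coordinates. This paper removes the dependence of $n$ on $B$ in polynomial time, without a model for the labels or for the shape of the inputs. We know of no earlier published result of this kind, even for $d=1$.

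### 1.1 Environments and transfer risk

Inputs lie in the unit ball of a real separable Hilbert space $H$, and labels in $\{-1,1\}$. Following Baxter [4], an *environment* is a probability measure $\tau$ on tasks $\theta$. Task $\theta$ has example distribution $P_\theta$ and input distribution $D_\theta$. We write $D=E_\theta D_\theta$ for the mixture. The environment has *overlap* $\Lambda\ge1$ if

$$\Lambda^{-1}\le p_\theta:=\frac{dD_\theta}{dD}\le\Lambda\qquad\text{for all }\theta .$$

A common input distribution is the case $\Lambda=1$.

A *learner* sees $n+1$ examples from each of a number of independent tasks. It then sees $n$ examples from a new task and predicts the label of one more. Its *risk* is the expected loss of this prediction. Its *cost* is the number of tasks plus the running time. We count real arithmetic operations, inner products of inputs and evaluations of the loss at unit cost, and singular value decompositions of finite matrices at polynomial cost.

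A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, nonincreasing and 1-Lipschitz, with $\ell(t)\ge -t$, $\ell(0)\le1$ and $\ell(t)\to0$ as $t\to\infty$. Given $\varepsilon$, fix $r\ge1$ with $\ell(r)\le\varepsilon$ and put $M=1+r$. Then $\ell\le M$ on $[-r,r]$. We can take $M=2$ for the hinge loss and $M=1+\ln(1/\varepsilon)$ for the logistic loss.

Write $L_\theta(h)=E_{P_\theta}\ell(Yh(X))$, and identify $v\in H$ with $\langle v,\cdot\rangle$. The benchmark of subspace learning is

$$\mathrm{opt}_{B,d}=\inf_{\dim U\le d}\;E_\theta\min_{v\in U,\ \|v\|\le B}L_\theta(v).$$

We call an environment *$(B,d)$-monotone* if $\Lambda=1$ and

$$\eta_\theta(x):=E_{P_\theta}[Y\mid X=x]=\sigma_\theta(\langle v_\theta,x\rangle).$$

Here the $v_\theta$ have norm at most $B$ and lie in a common $d$-dimensional subspace. Each $\sigma_\theta:\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz. None of these objects is known to the learner.

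Finally, $\mathrm{bayes}_n$ denotes the least misclassification probability attainable from $n$ examples of a new task, by any rule with full knowledge of the environment.

### 1.2 Bounds on risk and cost

Below, $c$ denotes absolute constants and $\mathrm{poly}$ denotes fixed polynomials. The following is our main result.

**Theorem 1.** *Let $B\ge1$, $d,n\in\mathbb N$ and $0<\varepsilon\le1/10$.*

*(I) For every admissible loss and every $\Lambda\geq1$ there is a learner of cost $(2B)^{\mathrm{poly}(d,n,\Lambda,M,1/\varepsilon)}$ whose risk, in every environment with overlap $\Lambda$, is at most*

$$\mathrm{opt}_{B,d}+cM\sqrt{\frac dn}+8\varepsilon .$$

*(II) There is a learner of cost $e^{\mathrm{poly}(d,n,1/\varepsilon)}B^{c}$ whose misclassification probability, in every $(B,d)$-monotone environment, is at most $\mathrm{bayes}_n+3\varepsilon$.*

Part (I) extends beyond subspace constraints. A *linear $k$-shot rule* is any measurable, possibly randomized, map $A$ from samples of size $k$ to vectors of norm at most $B$. It may depend on the environment and need not be computable. Its risk is $E_\theta E_{\mathbf s\sim P_\theta^k}L_\theta(A(\mathbf s))$.

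**Corollary 1.** *Fix $k\geq1$, $\Lambda$, $\varepsilon$ and an admissible loss, and let*

$$n=\left\lceil M^2\varepsilon^{-2}\big(k\ln(2\Lambda)+\ln(1/\varepsilon)\big)\right\rceil .$$

*There is a learner of cost polynomial in $B$ whose risk, in every environment with overlap $\Lambda$, exceeds that of any linear $k$-shot rule by at most $10\varepsilon$.*

Some relation between the input distributions is needed. In *learning parity with noise* (LPN) one receives independent pairs $(a,y)$ with $a$ uniform in $\{-1,1\}^\lambda$. The label $y$ is either an independent uniform sign, or a fixed unknown parity of $a$ flipped with probability $1/20$. The problem is to decide which. The best known algorithms take time $2^{O(\lambda/\log\lambda)}$ [7].

**Theorem 2.** *Suppose that for some fixed $n$ a learner of cost polynomial in $B$ has hinge risk at most $0.9$ in every environment with $\mathrm{opt}_{B,1}\le0.2$, without any overlap assumption. Then LPN can be decided with constant advantage in time $\exp(O(\sqrt\lambda\ln^2\lambda))$.*

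### 1.3 Interpretation of the results

For the hinge loss, part (I) needs $n=O(d/\varepsilon^2)$ examples per task, the usual rate for a known $d$-dimensional representation. The norm $B$ enters only the number of tasks and the running time.

Corollary 1 concerns the choice of a relatedness constraint. Suppose a method uses earlier tasks to infer a subspace, a kernel, a clustering or a graph, and then outputs a linear predictor of norm at most $B$. Such a method is a linear $k$-shot rule. One efficient learner therefore competes with all these methods, using a constant factor more examples. A graph supplied as side information is not covered.

Part (II) needs no additional examples, and it competes with nonlinear rules too. It includes logistic models and noiseless classification with margin $1/B$. In the latter case $\mathrm{bayes}_n\le d/(n+1)$ by [13].

The results transfer to a fixed list of $m$ tasks, the setting of [17]. Let $\tau$ be uniform on the list. If the learner draws $m_0$ tasks in all, a repetition has probability at most $m_0^2/m$. The bounds thus hold for the task-averaged risk, up to another $\varepsilon$, once $m\ge Mm_0^2/\varepsilon$. The class in [17] bounds only the mean of $\|v_\theta\|^2$ by $B^2$. To compete with it, use $B/\sqrt\varepsilon$ as the norm bound and replace longer vectors by $0$, which costs at most $\varepsilon$.

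The proof partitions the input space into cells on which every linear functional is almost uncorrelated with the labels of almost all tasks. For one task this is multicalibration [14]. Gopalan et al. [12] showed that such a partition competes with linear predictors under convex losses. We use their idea, together with the construction of bounded simulators in [19], the successive removal of regions in [6] and the merging of cells in [16].

Two difficulties are specific to many tasks. First, no individual task can be estimated from $n$ examples. Second, an additive tolerance for predictors of norm $B$ would allow a number of refinement rounds that grows with $B$, and each round multiplies the number of cells. We use a tolerance relative to the $L_1$-norm of the functional. The central step, Lemma 4, turns a violation of this tolerance into a useful split *without finding the violating functional*. The number of rounds is then independent of $B$.

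Section 2 contains definitions and preliminary lemmas, and Section 3 constructs the partition. Sections 4 and 5 prove the two parts of Theorem 1. Section 6 proves Theorem 2.

## 2 Definitions, regular sets and estimation from pairs

Let $\mathcal H$ be the $L_2$-space of functions of $(\theta,y)$, for the product of $\tau$ and counting measure on $\{-1,1\}$. To each input $x$ associate $F(x)\in\mathcal H$ by

$$F(x)(\theta,y)=\Lambda^{-1}p_\theta(x)\,P_\theta(Y=y\mid X=x).$$

Then $\|F(x)\|\le1$, and for bounded real functions $\psi$

$$E_D[\psi F](\theta,y)=\Lambda^{-1}E_{P_\theta}\big[\psi(X)1\{Y=y\}\big].\tag{1}$$

If $(X,Y)$ and $(X',Y')$ are two examples of the same random task, it follows that

$$\big\langle E_D[\psi F],E_D[\psi'F]\big\rangle=\Lambda^{-2}E\big[\psi(X)\psi'(X')1\{Y=Y'\}\big].\tag{2}$$

Statistics of such pairs are familiar from meta-learning for regression [15].

For a set $Z$ with $D(Z)>0$, let $D_Z$ and $E_Z$ denote $D$ conditioned on $Z$ and its expectation. Put $F_Z=E_ZF$ and $\bar x_Z=E_Zx$. Define $T_Z:H\to\mathcal H$ by

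$$T_Zu=E_Z\big[(F(x)-F_Z)\langle u,x\rangle\big]=E_Z\big[F(x)\langle u,x-\bar x_Z\rangle\big].$$

This formula also defines $(T_Zu)(\theta,y)$ pointwise, as a linear functional of $u$. We write $|T_Z|=(T_Z^*T_Z)^{1/2}$, and $\|\cdot\|_\infty$ for the operator norm.

**Definition 1.** *Let $\|u\|_Z=\|u\|/B+E_Z|\langle u,x\rangle|$. The set $Z$ is $\delta$-regular if $\|T_Zu\|\le\delta\|u\|_Z$ for all $u\in H$.*

Regularity concerns one vector at a time. Within a subspace, the vector may be allowed to depend on the task.

**Lemma 1.** *Let $Z$ be $\delta$-regular and $\dim U\le d$. There is a function $\gamma_Z\ge0$ with $E_\theta\gamma_Z(\theta)\le\sqrt2\,d\delta$ such that*

$$\sum_y|(T_Zv)(\theta,y)|\le\gamma_Z(\theta)\|v\|_Z\qquad\text{for all }\theta\text{ and all }v\in U.$$

*Proof.* By Auerbach's lemma, $U$ has a basis $(e_i)$ with $\|e_i\|_Z=1$ in which every $v\in U$ has coordinates bounded by $\|v\|_Z$. Put $\gamma_Z(\theta)=\sum_{i,y}|(T_Ze_i)(\theta,y)|$. The Cauchy–Schwarz inequality gives $E_\theta\gamma_Z\le\sqrt2\sum_i\|T_Ze_i\|$. □

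For a function $\phi:Z\to H$ with $\|\phi(x)\|\le2$, define $Q_\phi u=E_Z[\phi(x)\langle u,x\rangle]$.

**Lemma 2.** *Suppose we can evaluate $\phi$ and decide membership in sets $R,Z,Z'$, where $D(Z),D(Z')\ge p$. With $\mathrm{poly}(1/p,1/\xi,1/\zeta)$ fresh tasks and failure probability at most $\zeta$, we can draw a point from $D_Z$ and estimate*

$$D(R),\quad D_Z(R),\quad \|F_Z-F_{Z'}\|,\quad Q_\phi,\quad |T_Z|$$

*to accuracy $\xi$, the last two in operator norm.*

*Proof.* The first example of a fresh task has input distribution $D$, so we can draw from $D_Z$ by rejection. By (2),

$$T_Z^*T_Z=\frac{E\big[1_Z(X)1_Z(X')1\{Y=Y'\}\,(X-\bar x_Z)\otimes(X'-\bar x_Z)\big]}{\Lambda^2D(Z)^2}.$$

This operator, $Q_\phi$, $D_Z(R)$ and, again by (2), $\|F_Z-F_{Z'}\|^2$ are all fixed polynomial expressions. Their arguments are $1/D(Z)$, $1/D(Z')$ and expectations of bounded observable variables with values in $\mathbb R$, in $H$ or in the Hilbert–Schmidt operators. In any Hilbert space, an average of $N$ independent copies of such a variable has mean squared error $O(1/N)$. Chebyshev's inequality gives the required estimates of these quantities and of $D(R)$.

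To take square roots, first project the estimate onto the positive cone, which does not increase the Hilbert–Schmidt error. Then use $\|A^{1/2}-A'^{1/2}\|_\infty\le\|A-A'\|_\infty^{1/2}$ for positive operators ([5], Theorem X.1.1). □

We adopt two conventions for the algorithms of Section 3.

First, the $j$-th randomized operation is allowed failure probability $\zeta/(2j^2)$, so that all succeed with probability at least $1-\zeta$. The analysis takes place on this event. An algorithm that exceeds its stated bounds is stopped and returns the trivial partition.

Second, estimated vectors and operators are stored by their coefficients in the observed inputs. Sets and functions are evaluated by replaying the updates that defined them. The running time is then bounded by a fixed polynomial in the number of tasks used.

Given a partition, a *table* is a prediction rule that depends only on the cells of the $n+1$ inputs and on the $n$ observed labels.

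**Lemma 3.** *Fix a partition with $K$ cells, a finite set of predictions and a loss with values in $[0,M]$. From $\lceil(2K)^{n+1}M^2/\varepsilon^2\rceil$ fresh tasks we can compute a table whose expected risk is within $\varepsilon$ of the best table.*

*Proof.* The cells and labels of $n+1$ examples take at most $(2K)^{n+1}$ values. Their empirical law has expected $\ell_1$-error at most $\varepsilon/M$, by the Cauchy–Schwarz inequality. Minimize the empirical loss separately for each table entry. The excess risk is at most $M$ times the $\ell_1$-error. □

We also use two standard facts about a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ ([21], Theorems 2.6.7 and 2.14.1). For any probability measure and $\rho\le1$, its $L_2$ covering number at radius $\rho$ is at most $(2/\rho)^{cd}$. The expected uniform deviation of its empirical means from their expectations, for $n$ samples, is at most $c\sqrt{d/n}$.

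## 3 Constructing a regular partition

Fix $\delta\in(0,1/2]$ and put

$$q=\frac{\delta^4}{2^{10}B^2},\qquad \beta=\frac{q\delta^2}{16}.$$

**Lemma 4.** *There is a procedure which, given $Z$ with $D(Z)\ge p$, uses $\mathrm{poly}(B,1/\delta,1/p,1/\zeta)$ tasks and has the following property with probability at least $1-\zeta$. Either it correctly declares $Z$ to be $\delta$-regular, or it returns $R\subseteq Z$ with*

$$D_Z(R)\ge q/2\qquad\text{and}\qquad\|F_R-F_Z\|\ge\delta^2/16 .$$

The set $R$ may be small, but the second bound does not involve $B$.

*Proof.* Compute $\hat A$ with $\|\hat A-|T_Z|\|_\infty\le\beta$. We maintain a function $\phi:Z\to H$ bounded by $2$, initially zero, and repeat the following steps.

1. Estimate $Q_\phi$ by $\hat Q$ to accuracy $\beta$. If there are unit vectors $a,u$ with $\langle a,(\hat A-\hat Q)u\rangle>3\beta$, put $h(x)=\langle u,x\rangle a$ and go to step 4.

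2. Draw points $x_0\sim D_Z$. For each of them estimate, to accuracy $q/4$, the $D_Z$-mass of
$$R(x_0)=\{x\in Z:\langle\phi(x),\phi(x_0)\rangle\ge\delta^2/2\}.$$
Draw enough points that any given set of $D_Z$-mass at least $q$ is hit, except with the allotted failure probability. If no estimate reaches $3q/4$, declare $Z$ regular and stop.

3. Choose $R=R(x_0)$ whose estimate reaches $3q/4$, so that $D_Z(R)\ge q/2$. Estimate $\|F_R-F_Z\|$ to accuracy $\delta^2/32$. If the estimate is at least $3\delta^2/32$, return $R$ and stop. Otherwise put $h(x)=-1_R(x)\phi(x_0)/2$.

4. Replace $\phi(x)$ by the projection of $\phi(x)+\beta h(x)$ onto the ball of radius $2$.

A returned set has the required properties. We must bound the number of updates and justify the declaration in step 2.

*The number of updates.* Let $T_Z=W|T_Z|$ be the polar decomposition, and define $\Gamma(x)=W^*(F(x)-F_Z)$. This function is used only in the analysis. It satisfies

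$$\|\Gamma(x)\|\le2,\qquad E_Z\|\Gamma\|^2\le1,\qquad Q_\Gamma=|T_Z|,\qquad\|E_R\Gamma\|\le\|F_R-F_Z\|.$$

At every update $\|h(x)\|\le1$. We claim that also

$$E_Z\langle h,\Gamma-\phi\rangle\ge\beta .\tag{3}$$

If $h$ comes from step 1, the left side equals $\langle a,(|T_Z|-Q_\phi)u\rangle>\beta$. If it comes from step 3, then $\|E_R\Gamma\|\le\delta^2/8$, while $\langle\phi(x_0)/2,\phi(x)\rangle\ge\delta^2/4$ on $R$. The left side is then at least $(q/2)(\delta^2/4-\delta^2/8)=\beta$.

Projection onto the ball does not increase the distance to $\Gamma(x)$. By (3), each update therefore decreases $E_Z\|\Gamma-\phi\|^2$ by at least $2\beta^2-\beta^2=\beta^2$. There are at most $\beta^{-2}$ updates, and Lemma 2 gives the bound on the number of tasks.

*The declaration.* Suppose step 2 is reached and $Z$ is not $\delta$-regular. There is $u$ with $\|u\|=B$ such that, for $t(x)=\langle u,x\rangle$,

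$$\big\||T_Z|u\big\|=\|T_Zu\|>\delta(1+E_Z|t|).$$

Since step 1 made no update, $\||T_Z|-Q_\phi\|_\infty\le5\beta\le\delta/(2B)$. With $a=Q_\phi u/\|Q_\phi u\|$ we obtain

$$\frac\delta2+\delta E_Z|t|\le\|Q_\phi u\|=E_Z\big[\langle a,\phi\rangle t\big]\le\delta E_Z|t|+2B\,D_Z\{|\langle a,\phi\rangle|>\delta\}.$$

After changing the sign of $a$ if necessary, the set $G=\{x\in Z:\langle a,\phi(x)\rangle>\delta\}$ has $D_Z(G)\ge\delta/(8B)$.

For independent $x,x_0\sim D_G$, the inner product $\langle\phi(x),\phi(x_0)\rangle$ has mean $\|E_G\phi\|^2\ge\delta^2$ and is at most $4$. It is thus at least $\delta^2/2$ with probability at least $\delta^2/8$. Consequently

$$E_{x_0\sim D_Z}D_Z(R(x_0))\ge\Big(\frac{\delta}{8B}\Big)^2\frac{\delta^2}8=2q .$$

The points $x_0$ with $D_Z(R(x_0))\ge q$ therefore have mass at least $q$. Step 2 draws one of them and makes no declaration. □

**Theorem 3.** *Let $\alpha,\delta,\zeta\in(0,1/2]$. With probability at least $1-\zeta$, we can compute a partition whose $\delta$-regular cells have total $D$-mass at least $1-\alpha$, within either of the following bounds.*

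*(i) The number of cells is at most $K_0=(B/\alpha\delta)^{c/(\alpha\delta^4)}$, and the cost is $\mathrm{poly}(K_0,1/\zeta)$.*

*(ii) If the closed convex hull of the range of $F$ is covered by $\mathcal N$ balls of radius $\rho=\delta^2\sqrt\alpha/200$, the number of cells is at most $\mathcal N+2$, and the cost is $\mathrm{poly}(\mathcal N,B,1/\alpha,1/\delta,1/\zeta)$.*

*Proof.* As in Szemerédi's regularity lemma, we use an energy. For a partition $\mathcal P$ let

$$\mathcal E(\mathcal P)=\sum_{Z\in\mathcal P}D(Z)\|F_Z\|^2\in[0,1].$$

Null cells are ignored. Dividing $Z$ into parts $Z_i$ increases the energy by

$$\sum_iD(Z_i)\|F_{Z_i}-F_Z\|^2=\min_{f\in\mathcal H}\sum_iD(Z_i)\|F_{Z_i}-f\|^2.\tag{4}$$

Start with the trivial partition and proceed in rounds. In a round that begins with $K$ cells, treat each cell $Z$ as follows. Estimate $D(Z)$ to accuracy $\alpha/(8K)$. If the estimate is below $\alpha/(4K)$, call $Z$ light and leave it. Otherwise $D(Z)\ge\alpha/(8K)$, and we apply Lemma 4. If $Z$ is declared regular, leave it. If a set $R$ is returned, set it aside as a new cell and repeat with $Z\setminus R$ in place of $Z$.

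At the end of the round each of the $K$ remainders is regular or light. The light ones have total mass at most $3\alpha/8$. Estimate the total mass set aside to accuracy $\alpha/8$. If the estimate is at most $\alpha/2$, output the remainders together with one cell consisting of everything set aside. The cells that are not regular then have mass at most $3\alpha/8+5\alpha/8=\alpha$.

Otherwise the mass set aside exceeds $\alpha/4$. By (4), each removal of a set $R$ increased the energy by at least $D(R)\delta^4/256$. The round therefore increased it by at least

$$g=\alpha\delta^4/1024 .$$

Each removal shrinks the mass of the remainder by a factor of at most $1-q/2$. The new number of cells thus satisfies

$$K'\le K\Big(2+\frac2q\ln\frac{8K}\alpha\Big)\le\frac{4K}q\ln\frac{8K}\alpha .\tag{5}$$

(i) There are at most $J=\lfloor1/g\rfloor+1$ rounds. Let $K_j$ be the number of cells after $j$ rounds, and $l_j=\ln(8K_j/\alpha)$. By (5), $l_{j+1}\le l_j+\ln(4/q)+\ln l_j$. Put $b=2\ln(8(J+1)/(q\alpha))$. Since $\ln b\le b/2$, induction gives $l_j\le(j+1)b$ for $j\le J$. This is the stated bound on the number of cells. The cost follows from Lemmas 2 and 4.

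(ii) After each round except the last, we merge cells. Estimate all $K'$ masses to accuracy $\rho^2/K'$. Unite the cells whose estimate is below $2\rho^2/K'$. They have total mass at most $3\rho^2$, and every other cell has mass at least $\rho^2/K'$.

For these other cells, estimate all distances $\|F_Z-F_{Z'}\|$ to accuracy $\rho$. Select a maximal family whose pairwise estimates exceed $3\rho$. Its true distances exceed $2\rho$, so it has at most $\mathcal N$ members. Join each unselected cell to a selected one at estimated distance at most $3\rho$, hence at true distance at most $4\rho$.

By (4), merging loses energy at most $3\rho^2+16\rho^2\le g/2$. There are therefore at most $2/g+1$ rounds, each beginning with at most $\mathcal N+1$ cells. Together with (5), this gives the stated bounds. □

## 4 Subspace learning

We prove part (I) of Theorem 1 and its corollary. Write $[t]$ for $t$ clipped to $[-r,r]$. The first lemma allows us to replace a predictor by a constant, even when the tolerance grows with the size of the predictor.

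**Lemma 5.** *Let $t$ be a bounded real random variable, $Y$ a random sign and $\bar t\in\mathbb R$. Put*

$$s=E|t|,\qquad\kappa=\sum_y\big|E[(t-\bar t)1\{Y=y\}]\big|.$$

*If $\kappa\le\frac{\varepsilon^2}{2M^2}(1+s)$, then $E\ell(Y[\bar t])\le E\ell(Yt)+3\varepsilon$.*

*Proof.* Suppose first that $s\le M^2/\varepsilon$, so that $\kappa\le\varepsilon$. Jensen's inequality and the Lipschitz property give

$$E\ell(Yt)\ge E\ell\big(Y\,E[t\mid Y]\big)\ge E\ell(Y\bar t)-\kappa .$$

Clipping increases the loss by at most $\ell(r)\le\varepsilon$, which settles this case.

Now suppose $s>M^2/\varepsilon$ and put $w=\varepsilon/M$. Then $\kappa\le ws$ and $M\le ws$. We may assume $E\ell(Yt)\le M$, since otherwise there is nothing to prove. From $\ell(z)\ge\max(0,-z)$ we get

$$s-E[Yt]\le2E\ell(Yt)\le2ws .$$

Let $\bar y=EY$. Both $|E[Yt]-\bar y\bar t|$ and $|Et-\bar t|$ are at most $\kappa$. Hence

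$$\bar y\,\bar t\ge(1-3w)s\qquad\text{and}\qquad|\bar t|\le(1+w)s .$$

It follows that $\bar y$ and $\bar t$ have the same sign, that $|\bar y|\ge1-4w$, and that $|\bar t|\ge(1-3w)s\ge r$. So $Y[\bar t]=r$ with probability at least $1-2w$, and $E\ell(Y[\bar t])\le\varepsilon+2wM=3\varepsilon$. □

Apply Theorem 3 (i) with

$$\alpha=\zeta=\frac\varepsilon M,\qquad\delta=\frac{\varepsilon^3}{3d\Lambda^5M^3}.$$

For $v\in H$ define $h_v(x)=[\langle v,\bar x_Z\rangle]$, where $Z$ is the cell containing $x$.

**Lemma 6.** *If the construction of the partition succeeds, then for every subspace $U$ of dimension at most $d$*

$$E_\theta\sup_{v\in U,\ \|v\|\le B}\big(L_\theta(h_v)-L_\theta(v)\big)\le5\varepsilon .$$

*Proof.* Fix $\theta$, a regular cell $Z$ and $v\in U$ with $\|v\|\le B$. Let $(X,Y)$ have law $P_\theta$ conditioned on $X\in Z$. Put $t=\langle v,X\rangle$ and $\bar t=\langle v,\bar x_Z\rangle$, and define $s,\kappa$ as in Lemma 5. By (1),

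$$E[(t-\bar t)1\{Y=y\}]=\frac{\Lambda}{E_Zp_\theta}\,(T_Zv)(\theta,y).$$

Overlap gives $E_Zp_\theta\ge\Lambda^{-1}$ and $E_Z|\langle v,x\rangle|\le\Lambda^2s$. With Lemma 1 we obtain

$$\kappa\le\Lambda^2\gamma_Z(\theta)\|v\|_Z\le\Lambda^4\gamma_Z(\theta)(1+s).$$

Call $(\theta,Z)$ good if $Z$ is regular and $\gamma_Z(\theta)\le\varepsilon^2/(2M^2\Lambda^4)$. On a good pair, Lemma 5 bounds the conditional excess loss by $3\varepsilon$, simultaneously for all $v$. On any other pair the excess is at most $M$.

Draw $\theta\sim\tau$, and then $Z$ with probability $D_\theta(Z)$. The cell fails to be regular with probability at most $\alpha$. For a fixed regular $Z$, Markov's inequality bounds the $\tau$-measure of the tasks that are not good by

$$\frac{2\sqrt2\,d\delta M^2\Lambda^4}{\varepsilon^2}\le\frac{\varepsilon}{M\Lambda}.$$

Since $D_\theta(Z)\le\Lambda D(Z)$, the pair is good except with probability at most $2\varepsilon/M$. The total excess is at most $3\varepsilon+2\varepsilon$. □

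*Proof (of Theorem 1, part (I)).* The learner constructs the partition. It then applies Lemma 3, with predictions in a grid of mesh $\varepsilon$ in $[-r,r]$. The cost is as stated.

Fix $U$ with $\dim U\le d$. Consider the rule that minimizes the empirical loss of the new task over $\{h_v:v\in U,\|v\|\le B\}$. This rule uses only cells and labels, so it is a table. The learner competes with it without knowing $U$.

The losses $\ell(yh_v(x))$ lie in $[0,M]$. They are a fixed monotone function of $y\langle v,\bar x_Z\rangle$, so they form a class of pseudo-dimension at most $d$. By the uniform deviation bound and Lemma 6, the rule has risk at most

$$E_\theta\min_{v\in U,\ \|v\|\le B}L_\theta(v)+cM\sqrt{d/n}+5\varepsilon .$$

Rounding to the grid, estimating the table and failure of the partition each add at most $\varepsilon$. Take the infimum over $U$. □

*Proof (of Corollary 1).* Use the same learner with $d=\lceil(2\Lambda)^k\ln(1/\varepsilon)\rceil$. Let $A$ be a linear $k$-shot rule. Let $\nu$ be the product of $D$ and the uniform law on labels, so that $dP_\theta^k/d\nu^k\le(2\Lambda)^k$. Draw $\mathbf s_1,\dots,\mathbf s_d$ independently from $\nu^k$, and put

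$$\mathcal V=\{0,A(\mathbf s_1),\dots,A(\mathbf s_d)\}.$$

For a given $\theta$, accept $\mathbf s_j$ with probability $(2\Lambda)^{-k}(dP_\theta^k/d\nu^k)(\mathbf s_j)$. The first accepted sample, if there is one, has law $P_\theta^k$. With probability at most $\varepsilon$ none is accepted, and then we use $L_\theta(0)\le1$. Averaging over $\theta$ shows that for some fixed $\mathcal V$

$$E_\theta\min_{v\in\mathcal V}L_\theta(v)\le\mathrm{risk}(A)+\varepsilon .$$

The span of $\mathcal V$ has dimension at most $d$. Repeat the preceding proof with empirical minimization over $\{h_v:v\in\mathcal V\}$. By Hoeffding's lemma, the expected estimation error is at most $M\sqrt{\ln(d+1)/(2n)}$. This is at most $\varepsilon$, because $\ln(d+1)\le k\ln(2\Lambda)+\ln(1/\varepsilon)$. The total excess is at most $10\varepsilon$. □

## 5 Monotone environments

In a monotone environment two further things happen. The range of $F$ has small covering numbers, so that merging keeps the partition small. Also, regularity forces the conditional label distributions to be almost constant on cells.

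*Proof (of Theorem 1, part (II)).* Apply Theorem 3 (ii) to the inputs $(x,1)/\sqrt2\in H\oplus\mathbb R$, with $2B$ in place of $B$ and

$$\alpha=\frac{\varepsilon}{2(n+1)},\qquad\delta=\frac{\alpha^2}{5(d+1)},\qquad\zeta=\varepsilon .$$

Then apply Lemma 3 to the misclassification loss.

*Cost.* Here $F(x)(\theta,y)=(1+y\eta_\theta(x))/2$. The functions $\theta\mapsto\langle v_\theta,x\rangle$ lie in a vector space of dimension at most $d$. For each $\theta$ and $z$, the set $\{\sigma_\theta>z\}$ has the form $(b,\infty)$ with $b\in[-\infty,\infty]$. So the functions $\theta\mapsto\eta_\theta(x)$, indexed by $x$, have pseudo-dimension at most $d$.

The range of $F$ therefore has a $\rho/2$-net of size $(4/\rho)^{cd}$ in the unit ball. By Maurey's sampling argument, every convex combination of net points is within $\rho/2$ of an average of $\lceil4/\rho^2\rceil$ of them. We may take

$$\mathcal N=(4/\rho)^{cd\lceil4/\rho^2\rceil}\le e^{\mathrm{poly}(d,n,1/\varepsilon)}.$$

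The number of cells is independent of $B$. Theorem 3 (ii) and Lemma 3 give the stated cost.

*Variation within a cell.* Fix a regular cell $Z$ and a task $\theta$. Put

$$t=\langle v_\theta,x\rangle,\qquad f=\eta_\theta-E_Z\eta_\theta,\qquad\omega=E_Z|f|\le1 .$$

By continuity there is $b\in[-B,B]$ with $\sigma_\theta(b)=E_Z\eta_\theta$. Let $s=E_Z|t-b|$ and $\chi=E_Z[f\,(t-b)]$.

We have $f\,(t-b)\ge0$ and $|f|\le|t-b|$, so $\chi\ge E_Zf^2\ge\omega^2$. Next, $f_+$ and $(t-b)_+$ are both nondecreasing in $t$, while $f_-$ and $(t-b)_-$ are both nonincreasing. Since $E_Zf_\pm=\omega/2$, Chebyshev's association inequality gives

$$\chi=E_Z[f_+(t-b)_+]+E_Z[f_-(t-b)_-]\ge\omega s/2 .$$

Combining the two bounds yields $\chi\ge\omega^2(1+s)/3$.

The function $t-b$ is represented by the vector $u=\sqrt2(v_\theta,-b)$. This vector has norm at most $2B$ and lies in a fixed subspace of dimension $d+1$. Moreover $(T_Zu)(\theta,y)=y\chi/2$. Lemma 1 gives $\chi\le\gamma_Z(\theta)(1+s)$, and hence $\omega^2\le3\gamma_Z(\theta)$.

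Let $\bar\eta_\theta$ be the function equal to $E_Z\eta_\theta$ on each cell $Z$. Averaging over tasks and cells, we get

$$E_\theta E_D|\eta_\theta-\bar\eta_\theta|\le\alpha+\sqrt{3\sqrt2(d+1)\delta}\le\frac\varepsilon{n+1}.\tag{6}$$

*Comparison with the Bayes rule.* Consider the environment with $\bar\eta_\theta$ in place of $\eta_\theta$. By (6), the laws of $n+1$ examples of a random task in the two environments are within $\varepsilon/2$ in total variation.

In the modified environment, the inputs are independent of the task and the labels once their cells are given. Its Bayes rule is therefore a table. In the original environment this table has error at most $\mathrm{bayes}_n+\varepsilon$. Estimating the table and failure of the partition each add at most $\varepsilon$. □

## 6 Environments without overlap

We use the fact that a parity is close to a polynomial of low degree outside a rare event. Daniely [10] used this fact to prove hardness of agnostically learning halfspaces.

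*Proof (of Theorem 2).* Let $I\subseteq\{1,\dots,\lambda\}$ be the support of the parity and $z=\sum_{i\in I}a_i$. The parity equals $\cos(\pi(|I|-z)/2)$. Let $P(z)$ be the Taylor polynomial of this function at $0$, of degree $j=\lceil\sqrt\lambda\ln\lambda\rceil$. For $|z|\le j/10$ its error is at most

$$\frac{(\pi|z|/2)^{j+1}}{(j+1)!}\le2^{-j}.$$

By Hoeffding's inequality, $\Pr\{|z|>j/10\}\le2e^{-j^2/(200\lambda)}$, which tends to $0$.

Let $x(a)$ be the unit vector proportional to the list of all multilinear monomials in $a$ of degree at most $j$. There are at most $(\lambda+1)^j$ of them. The coefficients of $P(z)$ in these monomials have absolute sum at most $(j+1)(2\lambda)^j$. Thus $P(z)=\langle v,x(a)\rangle$ with $\|v\|\le B$, where $B=\exp(O(\sqrt\lambda\ln^2\lambda))$ does not depend on $I$.

Define a random task by drawing $100n$ LPN pairs and taking the uniform distribution on the resulting examples $(x(a),y)$. In the parity case, use $v$ for a task whose points all satisfy $|z|\le j/10$, and use $0$ otherwise. This shows that $\mathrm{opt}_{B,1}\le2/20+o(1)$. For large $\lambda$ the learner therefore has risk at most $0.9$. We clip its predictions to $[-1,1]$, which does not increase the hinge loss.

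In the case of independent labels, the test example is a list entry absent from the $n$ observed examples with probability at least $0.99$. Its label is then independent of the prediction, and the expected loss is $1$. So the risk is at least $0.99$.

Simulate the learner and accept with probability half the loss of its prediction. This distinguishes the two cases with advantage at least $0.045$, in time $\exp(O(\sqrt\lambda\ln^2\lambda))$. □

## 7 Conclusion

Pairs of examples from many tasks suffice to construct a partition that preserves the performance of every low-rank family of linear predictors. Under overlap, this gives an improper polynomial-time approximation scheme for multi-task subspace learning, with a sample size per task that does not depend on the margin. Three limitations remain.

- The dependence on $d$ and $\varepsilon$ is far too large for practical use, and the output is a table rather than a subspace.
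- In part (I) the exponent of $B$ depends on the other parameters. We do not know whether it can be made absolute, as in part (II).
- Theorem 2 concerns agnostic learning. It does not decide whether noiseless classification at fixed rank is possible in polynomial time without overlap.
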